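# Entropy production that no shallow circuit can avoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit can produce entropy even when all of its gates are ideal, because a gate cannot exploit correlations with variables it is not coupled to. This Landauer loss depends on the wiring diagram, so one may hope to remove it by redesigning the circuit. We prove unconditional limits on such redesign. For every $\epsilon>0$ we construct functions of $N$ uniformly random bits whose Landauer cost tends to zero, and in which each output bit depends on boundedly many inputs. Nevertheless, every deterministic circuit for them in which each gate depends on at most $N^c$ input bits produces entropy at least $(1-\epsilon)N\ln 2$. Here $c=c(\epsilon)>0$ is small, and the size, depth and topology of the circuit are arbitrary. The bound is optimal up to $\epsilon$. For a related function, every circuit of bounded-size gates whose depth is a small constant times $\log N$ produces entropy $\Omega(N)$, even if its gates are stochastic. Polynomial-size circuits of depth $O(\log^2N)$ compute the same functions with vanishing loss.

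## I. Introduction

The generalized Landauer bound sets the minimal heat of a computation by the drop in entropy from its input to its output. Wolpert and Kolchinsky [1] showed that a circuit generally falls short of this bound. Each gate must pay for the drop in entropy of its own variables, and these payments can add up to more than the overall drop (see also [2]). The excess, called the circuit Landauer loss, is irreversibly produced entropy.

They posed the problem of minimizing this loss over all wiring diagrams for a given computation. They also asked how thermodynamic costs scale along circuit families, and proposed using such costs to define complexity classes. Condon et al. [3] have since determined the entropy production of several particular circuits. A complexity theory also needs lower bounds that hold for *every* circuit in a class. Without them we cannot tell whether Landauer loss is a property of computations or only of badly designed circuits.

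Two observations show what such a bound has to overcome.

I) Redesign is powerful. Reversible gates and uncomputation remove the loss whenever both the function and its inverse are easy to compute [4]. Even without an easy inverse, a local computation on a lattice can be cut into blocks of bounded size, making the loss per bit as small as desired (Example 1).

II) It is easy to force a loss by hiding correlations in the input. An input may have low entropy while looking uniform to every gate, and then erasing it is wasteful. That is a fact about the input distribution. Independent uniform input bits contain no such correlations.

In this paper we give explicit local computations on independent uniform bits for which every sufficiently shallow circuit has extensive Landauer loss. To our knowledge, no unconditional bound of this kind was previously known for arbitrary wiring diagrams.

### A. Contributions

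Call the number of input bits on which a gate depends its *reach*. There are four contributions, all for uniform inputs and large $N$.

**1)** We construct local functions with vanishing Landauer cost for which every deterministic circuit of reach at most $N^c$ loses a fraction $1-\epsilon$ of the entire input entropy (Theorem 1). The bound tolerates a small constant rate of output errors. It also holds for stochastic gates, if their total noise is at most $N^{1+c}$ or their reach is at most $c\ln N$.

**2)** We construct a function that has constant-depth circuits of bounded fan-in and fan-out, but for which all such circuits of depth up to a small multiple of $\log N$ have loss $\Omega(N)$ (Theorem 2). Here there is no limit on ancillas or noise.

**3)** We show that these bounds are nearly tight. Constant reach suffices for loss $N\ln2$, and depth $O(\log^2N)$ suffices for vanishing loss (Proposition 3).

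**4)** We give a method for proving such bounds. We find a second input distribution that no gate can distinguish from the uniform one, but on which the function destroys much of its input. The second law forces the circuit to release heat on that distribution. The circuit then releases almost the same heat on uniform inputs, where nearly all of it is wasted.

### B. Roadmap

Section II defines circuits and their costs. Section III compares the costs of one circuit on two input distributions. Section IV constructs the functions, and Section V states the main results. Sections VI and VII cover earlier work and open problems. The longer proofs are in the appendices.

## II. Background

### A. General notation

We write $S$ for Shannon entropy in nats, $I$ for mutual information, and $h_2$ for the binary entropy function. The input of a computation is a random variable $X\in\{0,1\}^N$, and $p$ always denotes the uniform distribution. The **Landauer cost** of a function $f$ on an input distribution $\tilde p$ is
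$$\mathcal L_f(\tilde p)=S(X)-S(f(X))=S(X\,|\,f(X)).$$

A family of functions $f:\{0,1\}^N\to\{0,1\}^{N'}$, defined for infinitely many $N$, is **local** if $N'=O(N)$ and each output bit depends on $O(1)$ input bits. It is **explicit** if these dependencies can be listed in time polynomial in $N$. The girth of a graph is the length of its shortest cycle.

### B. Circuit theory

A **circuit** starts with one wire for each input bit and applies a finite sequence of gates. Gate $g$ consumes some wires, with joint value $X_g$. It creates new finite-valued wires, whose joint value $Y_g$ is drawn from an arbitrary conditional distribution $\pi_g(\cdot\,|X_g)$. Either set of wires may be empty, and each wire is consumed at most once. The wires that remain at the end form the output $\hat Y$.

Physically, consuming a wire means reinitializing it. A gate can read a wire without changing it by recreating it, and fan-out is a gate that creates several copies. The model therefore contains the serial-reinitialized circuits of [1], with any out-degree, as well as reversible gates and ancillas.

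We use the following parameters.

- A gate has **reach** at most $R$ if the conditional distribution of $X_g$ given $X$ depends on only $R$ of the input bits. The reach of a circuit is the largest reach of its gates.
- The **depth** is the largest number of gates on a directed path.
- The **noise** is $\Xi=\sum_g S(Y_g|X_g)$, evaluated under $p$. It is zero for deterministic circuits.
- The circuit **computes $f$ with error rate** $\eta$ if $\hat Y$ consists of $N'$ bits and, under $p$, the expected fraction of them that differ from $f(X)$ is at most $\eta$.

### C. Thermodynamic costs

Following [1], each gate is run as a solitary process, meaning that it is coupled only to its own wires. Its entropy flow is then at least $S(X_g)-S(Y_g)$. For an input distribution $\tilde p$, the **circuit Landauer cost** and **circuit Landauer loss** are
$$\mathcal L^{\rm circ}(\tilde p)=\sum_g\big[S(X_g)-S(Y_g)\big],\qquad 
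\mathcal L^{\rm loss}(\tilde p)=\mathcal L^{\rm circ}(\tilde p)-\big[S(X)-S(\hat Y)\big].$$
The entropy production of any such implementation is at least $\mathcal L^{\rm loss}$, however well its gates are tuned.

We need one standard fact [1]. Let $Z$ be the other wires present when $g$ runs. The cost $S(X_g)-S(Y_g)$ exceeds the drop in total entropy by $I(X_g;Z)-I(Y_g;Z)$, which is non-negative by data processing. Summing over gates gives
$$\mathcal L^{\rm circ}(\tilde p)\ge S(X)-S(\hat Y)\quad\text{for every }\tilde p. \tag{1}$$

**Example 1.** Let the inputs and outputs occupy the sites of a $D$-dimensional torus, with each output depending on the inputs within a fixed distance. Cut the torus into cubes of side $\ell$. Give each cube a copy of every outside input bit it needs, and let one gate per cube produce that cube's outputs. Copying is free and entropy is subadditive, so the loss on uniform inputs is at most $\ln2$ per copied bit. Thus reach $O(\ell^D)$ gives loss $O(N/\ell)$, for every local rule.

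## III. Changing the input distribution

We say that $\tilde p$ is **$(R,\delta)$-uniform** if every assignment to every set of at most $R$ bits has a probability within a factor $1\pm\delta$ of its uniform probability.

**Lemma 1.** *Let a circuit have reach at most $R$, and let $\tilde p$ be $(R,\delta)$-uniform. Then*
$$\mathcal L^{\rm circ}(\tilde p)\;\le\;\mathcal L^{\rm circ}(p)+\delta{\sum_g}'\big[S_p(X_g|Y_g)+S_p(Y_g|X_g)\big]\;\le\;(1+\delta)\mathcal L^{\rm circ}(p)+2\delta\,\Xi,$$
*where the primed sum runs over the gates of nonzero reach.*

*Proof.* The cost of gate $g$ equals $S(X_g|Y_g)-S(Y_g|X_g)$. The distribution of $(X_g,Y_g)$ under $\tilde p$ is pointwise within a factor $1\pm\delta$ of its distribution under $p$. The two agree if $g$ has reach zero. By Gibbs' inequality,
$$S_{\tilde p}(X_g|Y_g)\le \mathbb E_{\tilde p}[-\ln p(X_g|Y_g)]\le(1+\delta)\,S_p(X_g|Y_g).$$
Also $S(Y_g|X_g)$ is the expectation of a fixed non-negative function of $X_g$, so $S_{\tilde p}(Y_g|X_g)\ge(1-\delta)S_p(Y_g|X_g)$. This proves the first inequality. Extending the primed sum to all gates gives $\mathcal L^{\rm circ}(p)+2\Xi$, which proves the second. ∎

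The slack in Gibbs' inequality is the mismatch cost [5] of running a gate on $\tilde p$ when it was tuned for $p$. For deterministic circuits the final bound does not involve the number of gates.

Eq. (1) and Lemma 1 reduce our task to one that does not mention circuits. We need a local function whose Landauer cost is small on $p$ but large on some $(R,\delta)$-uniform distribution.

## IV. A computation with a hidden kernel

### A. The underlying graph

Fix the constants
$$q=128,\qquad d=q^2-q=16256,\qquad r=28q=3584,$$
and the finite fields $\mathbb F=\mathbb F_{q^2}\subset\mathbb K=\mathbb F_{2^{28}}$.

**Lemma 2.** *For $m\ge6$ let $n=q^{4(m-1)}$. In time polynomial in $n$ one can construct a $d$-regular bipartite graph $\Gamma$ with $n$ vertices on each side and girth at least $m$. Each vertex $u$ assigns distinct points $z_{u,e}\in\mathbb F$ to its edges $e$, and the following holds.*

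*Consider the families $V=(V_u)$ of polynomials over $\mathbb F$ of degree at most $r$, one per vertex, that satisfy*
$$V_u(z_{u,e})=V_v(z_{v,e})\quad\text{for every edge }e=(u,v). \tag{2}$$
*These families form a vector space of dimension at least $n$.*

(See Appendix A for the proof.) Eq. (2) imposes $16256\,n$ equations on only $7170\,n$ unknowns, and $\Gamma$ has no short cycles. So neither counting nor the local structure of the graph accounts for these solutions.

### B. The functions

The input has two parts. The first is a **label** $w_e\in\mathbb K$ for each edge. Put $\hat w_e=w_e$ if $w_e\ne0$, and $\hat w_e=1$ otherwise.

Let $\mathcal V$ be the space of all families $(V_u)$ of polynomials over $\mathbb K$ of degree at most $r$. Its dimension is $k=2(r+1)n$. The labels define a linear map $H_w:\mathcal V\to\mathbb K^{dn}$ by
$$(H_wV)_e=V_u(z_{u,e})-\hat w_e\,V_v(z_{v,e}),$$
where $u$ and $v$ are the left and right endpoints of $e$.

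Fix an integer $t\ge1$. The second part of the input is the **data** $V\in\mathcal V^{\otimes t}$, written in the monomial basis. Define
$$f_t(w,V)=\big(w,\;H_w^{\otimes t}\,V\big). \tag{3}$$
Each element of $\mathbb K$ is a string of 28 bits, so $N=28(k^t+dn)=\Theta(n^t)$.

An output symbol depends on at most $t$ labels and $(2r+2)^t$ data symbols. Hence $f_t$ is an explicit local family. For $t=1$, each input bit also influences only $O(1)$ output bits.

**Lemma 3.** *For uniform labels, $H_w$ is injective except with probability at most $4n\,2^{-j_0}$, where $j_0=2^{\lfloor (m-1)/2\rfloor}$. Consequently $\mathcal L_{f_t}(p)\to0$ for every fixed $t$.*

### C. The planted distribution

Choose an independent uniform $\mu_u\in\mathbb K^*$ for each vertex. Then treat the edges $e=(u,v)$ independently, as follows.

1. With probability $2^{-28}$, set $w_e=0$.
2. Otherwise, with probability $2^{-16}$, draw $w_e$ uniformly from $\mathbb K^*$.
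3. Otherwise, set $w_e=\mu_u/\mu_v$.

The data are uniform and independent of the labels. From now on $\tilde p$ denotes this **planted distribution**.

**Lemma 4.** *Let $\rho=1/(4r+4)$. There is an absolute constant $\gamma\in(0,1/\ln q)$ such that, for fixed $t$ and large $m$:*

*(i) $\mathcal L_{f_t}(\tilde p)\ge\big[1-(1-\rho)^t-o(1)\big]\,28k^t\ln2$;*

*(ii) $\tilde p$ is $(m-1,0)$-uniform and $(n^\gamma,n^{-\gamma})$-uniform.*

(See Appendix B for the proofs of Lemmas 3 and 4.) Labels of the third kind merely rescale the unknowns in Eq. (2), so they preserve its solutions. They can be recognized only by multiplying labels around a cycle. A gate of small reach sees few cycles, all of them long, and labels of the second kind almost always spoil all of those.

## V. Thermodynamic costs for arbitrary wiring diagrams

(See Appendix C for the proofs of the results in this section.)

### A. Circuits of limited reach

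**Theorem 1.** *For every $\epsilon>0$ there are $t\ge2$ and $c>0$ such that the following holds for large $N$. Suppose that a circuit computes $f_t$ with error rate $c$, and that either*

*(a) its reach is at most $N^c$ and its noise is at most $N^{1+c}$, or*

*(b) its reach is at most $c\ln N$.*

*Then, on uniform inputs,*
$$\mathcal L^{\rm loss}(p)\ge(1-\epsilon)\,N\ln2 .$$

Case (a) includes all deterministic circuits of reach $N^c$, of any size and depth. By Lemma 3, a process that couples all variables at once can compute $f_t$ with vanishing heat. Yet coupling $N^c$ input bits at a time is hardly better than erasing the input bit by bit.

### B. Shallow circuits

When fan-in and fan-out are both bounded, no condition on the noise is needed.

**Theorem 2.** *There is $c>0$ such that the following holds for large $N$. Suppose that a circuit computes $f_1$ with error rate $c$, that its wires are bits, and that each gate consumes at most $b$ wires and creates at most $b$ wires, where $b\geq 2$. If the depth is at most $c\log_bN$, then $\mathcal L^{\rm loss}(p)\ge cN$.*

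The loss per bit is bounded below by a constant that does not decrease with the depth. This contrasts with Example 1.

### C. Upper bounds

**Proposition 3.** *For every fixed $t$, the function $f_t$ is computed exactly by*

*(i) a deterministic circuit of reach $O(1)$ with $\mathcal L^{\rm loss}(p)\le N\ln2$;*

*(ii) a deterministic circuit of three-bit gates, with polynomial size and depth $O(\log^2N)$, for which $\mathcal L^{\rm loss}(p)\to0$.*

These results separate complexity classes of the kind proposed in [1]. Let $\mathsf{Loss}_0[D]$ contain the families computed by polynomial-size circuits of bounded-size gates, with depth $O(D)$ and loss $o(N)$ on uniform inputs.

**Corollary 4.** *The family $f_1$ lies in $\mathsf{NC}^0$ and in $\mathsf{Loss}_0[\log^2N]$. It does not lie in $\mathsf{Loss}_0[D]$ for any $D=o(\log N)$.*

The depth in Proposition 3(ii) is that of solving a linear system, plus $O(\log N)$. Excluding $f_1$ from $\mathsf{Loss}_0[\log N]$ would therefore prove that linear systems over $\mathbb F_2$ cannot be solved in $\mathsf{NC}^1$.

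## VI. Related work

Solitary processes, circuit Landauer loss and Eq. (1) are taken from [1]. The cost of modularity was also identified by Boyd, Mandal and Crutchfield [2]. Ref. [1] shows that a poorly chosen circuit can have arbitrarily large loss. Condon et al. [3] find a tradeoff between depth and entropy production by comparing a tree of AND gates with a chain, and they analyze sorting networks. Those lower bounds concern specified circuits. Bounds based on mismatch cost [5–7] concern gates run on distributions they were not tuned for. Here both the gates and the wiring may be optimized.

Computational hardness is another source of thermodynamic cost. One-way functions have no efficient reversible implementation, as recalled in [3], and limits on complexity raise the cost of erasing some states [8]. Håstad [9] gave permutations in $\mathsf{NC}^0$ that are $\mathsf P$-complete to invert. Hardness of exact inversion does not by itself give extensive loss, since a circuit may erase $o(N)$ well-chosen bits. Our bounds exclude that possibility without a hardness assumption.

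Several ingredients of the proof have precedents. Eq. (2) defines a Tanner code [10]. Dinur, Liu and Zhang [11] study related codes with Reed–Solomon constraints, including the regime where counting constraints gives no rate. The planted labels are a gauge transformation, as in the theory of spin glasses [12]. Discarding random edges of a high-girth graph in order to fool local tests goes back to work on Sherali–Adams gaps [13].

Appendix A is self-contained, but its construction is modelled on the supersingular locus of a Hilbert modular surface at an inert prime [14]. It is written in the style of Drinfeld's $F$-sheaves [15]. The step that lowers degrees is the Cartier operator, used much as in [16].

## VII. Discussion and Future Work

Landauer loss can be intrinsic to a computation. This remains so when the computation is local, its input is free of correlations, and it is logically reversible on almost all inputs.

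The results are asymptotic. The constants are far from practical, the exponent $c$ is tiny, and the functions were built for the proof. It would be valuable to obtain the same conclusion for a generic local function.

Two further questions remain. First, we do not know whether the bound on the noise in Theorem 1(a) is necessary. Second, our method needs rare inputs on which the function is many-to-one, so it says nothing about exact permutations. A bound for permutations, valid for arbitrary wiring, could be applied to the entropy production rate of reversible cellular automata, a case of the question about cellular automata raised in [1].

## Appendix A: Proof of Lemma 2

### Preliminaries

All rings in this appendix have characteristic 2. The map $z\mapsto z+z^q$ sends $\mathbb F$ onto $\mathbb F_q$, with kernel $\mathbb F_q$. Fix $\theta\in\mathbb F$ with $\theta^q=\theta+1$.

Let $\mathcal R$ be a commutative $\mathbb F$-algebra. On $\mathcal R[s]/(s^m)$ define the ring endomorphism $\tau(\sum a_js^j)=\sum a_j^qs^j$, and apply it entrywise to $2\times2$ matrices. It exchanges the two units
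$$\phi_1=1+(\theta+1)s,\qquad \phi_2=1+\theta s,$$
which satisfy $\phi_1+\phi_2=s$. Define
$$P(x,y)=\begin{pmatrix}1\\y\end{pmatrix}\begin{pmatrix}1+xy& x\end{pmatrix},\qquad M(x,y)=1+\frac{s}{\phi_2}P(x,y).$$
Since $P^2=P$, we have $M^{-1}=1+(s/\phi_1)P$. So both $M$ and $M^{-1}$ have degree 3 in $(x,y)$.

A **solution over $\mathcal R$** is a triple $(x,y,A)$, with $x,y\in\mathcal R$ and $A$ a matrix over $\mathcal R[s]/(s^m)$, such that
$$\tau(A)=M(x,y)\,A,\qquad A\equiv1 \pmod s. \tag{A1}$$
Homomorphisms of $\mathbb F$-algebras map solutions to solutions.

Let $G$ be the group of matrices over $\mathbb F_q[s]/(s^m)$ that are congruent to $1$ modulo $s$. It has $n$ elements. If $(x,y,A)$ is a solution over $\mathbb F$, then $(x,y,A')$ is one exactly when $A^{-1}A'\in G$.

We next write down curves of solutions. For $a\in\mathbb F_q$ put
$$J_a=\begin{pmatrix}1\\a\end{pmatrix}\begin{pmatrix}a&1\end{pmatrix},\qquad 
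P_{1,a}=\begin{pmatrix}1\\a\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix},\qquad 
P_{2,a}=\begin{pmatrix}0\\1\end{pmatrix}\begin{pmatrix}a&1\end{pmatrix}.$$
Then $J_a^2=0$ and $P_{i,a}^2=P_{i,a}$. A **curve** of type $i\in\{1,2\}$ is specified by $a\in\mathbb F_q$ and $C\in G$. In terms of a parameter $z$, it is
$$x=z+z^q,\qquad y=\begin{cases}a&(i=1)\\ a+1/x&(i=2),\end{cases}\qquad 
A=\Big(1+\frac{sz}{\phi_i}J_a\Big)(1+s\theta P_{i,a})\,C. \tag{A2}$$

**Lemma A1.** *Each curve is a solution over $\mathbb F[z,1/x]$.*

*Proof.* We may take $C=1$. Write $J=J_a$ and $P_0=P_{i,a}$. For both types, $P(x,y)=P_0+xJ$. Note that $z+x=z^q$.

For $i=2$ we have $P_0J=0$ and $JP_0=J$. So $A=1+s\theta P_0+szJ$, and $(P_0+xJ)A=\phi_2(P_0+xJ)$. Hence
$$MA=1+s(\theta+1)P_0+s(z+x)J=\tau(A).$$

For $i=1$ we have $P_0J=J$ and $JP_0=0$. So $A=1+s\theta P_0+szJ/\phi_1$, and $(P_0+xJ)A=\phi_2P_0+(x+sz/\phi_1)J$. Hence
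$$MA=1+s(\theta+1)P_0+s\Big[\frac z{\phi_1}+\frac x{\phi_2}+\frac{sz}{\phi_1\phi_2}\Big]J .$$
The bracket equals $(z+x)/\phi_2$, so again $MA=\tau(A)$. ∎

If two parameters on one curve differ by $\zeta$, the corresponding points satisfy
$$x'=x+\zeta+\zeta^q,\qquad A'=\Big(1+\frac{s\zeta}{\phi_i}J_a\Big)A. \tag{A3}$$

### The graph

The edges of $\Gamma$ are the solutions over $\mathbb F$ with $x\in\mathbb F_q^*$ and $y\in\mathbb F_q$. On each curve, the parameters $z\in\mathbb F\setminus\mathbb F_q$ give $d$ edges, which are distinct by (A3).

Every edge $(x,y,A)$ lies on a curve of each type. Indeed, $x$, $y$ and the type determine $a$. Choose any $z$ with $z+z^q=x$. Then (A2) with $C=1$ gives a solution with the same $x$ and $y$, and it differs from $A$ by a right factor in $G$.

By (A3), two curves of the same type that share one edge share all their edges. So the edge sets of the curves of each type partition the edges. The left vertices of $\Gamma$ are the classes of type 1, and the right vertices are the classes of type 2. For each vertex $u$, choose one curve representing it, and let $z_{u,e}$ be the parameter of $e$ on that curve.

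There are $n$ edges above each of the $q(q-1)=d$ pairs $(x,y)$. Hence each side has $n$ vertices. Listing all curves constructs the graph in polynomial time.

### The girth

Suppose there is a cycle of length $L<m$, where $L=2$ is allowed and means a double edge. Its vertices have alternating types $i_j$, constants $a_j$, and parameter differences $\zeta_j\ne0$. Apply (A3) around the cycle and clear denominators:
$$\big(\phi_{i_L}+s\zeta_LJ_{a_L}\big)\cdots\big(\phi_{i_1}+s\zeta_1J_{a_1}\big)\equiv(\phi_1\phi_2)^{L/2}\pmod{s^m}.$$
Both sides have degree less than $m$ in $s$, so they are equal as polynomials.

Evaluate at $s=1/\theta$, where $\phi_2=0$ and $\phi_1=s$. The right side vanishes. On the left, each factor of type 2 is a nonzero multiple of a rank-one matrix $J_a$. Each factor of type 1 is a nonzero multiple of an invertible matrix $1+\zeta J_b$.

Consider a factor of type 1 that stands between factors $J_{a'}$ and $J_a$. The two cycle edges at this vertex have $y=b$ and first coordinates $x'$ and $x$. Thus $a=b+1/x$, $a'=b+1/x'$ and $x+x'=\zeta+\zeta^q$. The scalar that joins the two rank-one matrices is
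$$\begin{pmatrix}a'&1\end{pmatrix}(1+\zeta J_b)\begin{pmatrix}1\\a\end{pmatrix}=a+a'+\zeta(a'+b)(a+b)=\frac{x+x'+\zeta}{xx'}=\frac{\zeta^q}{xx'}\ne0 .$$
The left side is therefore a nonzero rank-one matrix, multiplied at one end by an invertible matrix. This is a contradiction, so the girth is at least $m$.

### The dimension

We show that any $\mathbb F$-valued function on the $n$ edges of the form $(1,0,A)$ arises from a solution of Eq. (2). This proves that the dimension is at least $n$.

**Step 1: a power series that deforms solutions.** Work over $\mathbb F[x,y][[\xi,\eta]]$, and write $\tilde M=M(x+\xi,y+\eta)$. Define
$$B_0=1,\qquad B_{j+1}=\tilde M^{-1}\,\tau(B_j)\,M .$$
The difference $B_1-B_0$ has order at least 1 in $(\xi,\eta)$, and $\tau$ multiplies this order by $q$. So the $B_j$ converge to a series $B(x,y;\xi,\eta)$. Its constant term is $1$, and $\tilde MB=\tau(B)M$. It follows that
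$$(x,y,A)\text{ is a solution}\;\Longrightarrow\;(x+\xi,\,y+\eta,\,BA)\text{ is a solution.} \tag{A4}$$

Give $x$ and $y$ weight $1$, give $\xi$ and $\eta$ weight $-6$, and give $s$ weight $0$. A series has weight at most $\omega$ if all its monomials do. The matrices $M$ and $\tilde M^{-1}$ have weight at most $3$, and $M-\tilde M$ has weight at most $2-6=-4$. Now
$$B_{j+1}-1=\tilde M^{-1}(M-\tilde M)+\tilde M^{-1}\,\tau(B_j-1)\,M .$$
Since $6-q\le-1$, induction shows that every $B_j-1$ has weight at most $-1$. Thus $B$ has weight at most $0$. This bound does not depend on $m$.

**Step 2: a function on the edges.** Let $\varphi(A)$ be a polynomial over $\mathbb F$, in the $4m$ coefficients of $A$, that takes the prescribed values on the edges $(1,0,A)$. Let $Q>\deg\varphi$ be a power of $q^2$. Define
$$F(x,y,A)=(x+1)^{Q-1}y^{Q-1}\varphi(A),$$
$$\Phi(x,y,A)=\text{the coefficient of }(\xi\eta)^{Q-1}\text{ in }F(x+\xi,\,y+\eta,\,BA).$$
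At $(x,y)=(1,0)$ the series is $(\xi\eta)^{Q-1}\varphi(BA)$, so $\Phi(1,0,A)=\varphi(A)$.

Give the coefficients of $A$ weight $0$. Then the series has weight at most $2(Q-1)$. Hence $\Phi$ is a polynomial of degree at most $2(Q-1)+12(Q-1)\le14Q$ in $(x,y)$. Its degree in $A$ is at most $\deg\varphi$.

Put $\Psi=x^{14Q}\Phi$. This function still takes the prescribed values above $(1,0)$. Let $W(z)$ be its restriction to a curve (A2). The factor $x^{14Q}$ clears the denominators that come from $y$, leaving degree at most $28Q$ in $x$. Since $x$ has degree $q$ in $z$ and $A$ has degree 1, $W$ is a polynomial with
$$\deg W\le 28qQ+\deg\varphi<(r+1)Q. \tag{A5}$$

**Step 3: $W$ is a polynomial in $z^Q$.** Regard the curve $(x,y,A)$ as a solution over $\mathbb F(z)$. Replace $z$ by $z+\nu$, where $\nu$ is a formal variable. This gives a solution $(x+\alpha,\,y+\beta,\,A')$ over $\mathbb F(z)[[\nu]]$, in which $\alpha$, $\beta$ and $A'-A$ are divisible by $\nu$.

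By (A4), the two matrices
$$B(x+\alpha,y+\beta;\xi,\eta)\,A'\qquad\text{and}\qquad B(x,y;\alpha+\xi,\beta+\eta)\,A$$
both satisfy (A1) at the point $(x+\alpha+\xi,\;y+\beta+\eta)$. Their difference $\Delta$ has no constant term as a series in $(\nu,\xi,\eta)$, and it satisfies $\Delta=M^{-1}\tau(\Delta)$ at that point. Since $\tau$ multiplies the order by $q$, we get $\Delta=0$.

Write $F\big(x+\xi,\,y+\eta,\,B(x,y;\xi,\eta)A\big)=\sum_{j,l}T_{jl}\,\xi^j\eta^l$. Because $\Delta=0$, the value $\Phi(x+\alpha,y+\beta,A')$ is the coefficient of $(\xi\eta)^{Q-1}$ in
$$\sum_{j,l}T_{jl}\,(\alpha+\xi)^j(\beta+\eta)^l .$$
Terms with $j<Q-1$ contribute nothing. Terms with $j\ge Q$ contain the factor $(\alpha+\xi)^Q=\alpha^Q+\xi^Q$, so they contribute multiples of $\nu^Q$. The same holds for $l$.

Modulo $\nu^Q$, only $T_{Q-1,Q-1}=\Phi(x,y,A)$ remains. Also $(x+\alpha)^Q\equiv x^Q$. Therefore
$$W(z+\nu)\equiv W(z)\pmod{\nu^Q}.$$
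If $W$ is not constant, write $W(z)=U(z^{2^j})$ with $j$ maximal, so that the derivative $U'$ is nonzero. The coefficient of $\nu^{2^j}$ in $W(z+\nu)$ is $U'(z^{2^j})\neq0$. Hence $2^j\ge Q$.

**Step 4: conclusion.** On the curve chosen for a vertex $u$ we now have $W(z)=V_u(z^Q)$. By (A5), $\deg V_u\le r$. Since $z^Q=z$ for $z\in\mathbb F$, we get $V_u(z_{u,e})=\Psi(e)$ for every edge $e$ at $u$. The value $\Psi(e)$ does not depend on which endpoint is used, so Eq. (2) holds. ∎

## Appendix B: Uniform and planted labels

### Proof of Lemma 3

Suppose $H_wV=0$ with $V\ne0$. Call an edge active if the polynomial at one endpoint is nonzero on it. Since $\hat w_e\ne0$, the same is then true at the other endpoint. Every vertex with $V_u\ne0$ has at least $d-r$ active edges.

Keep one connected component of the active edges, and set all other polynomials to zero. The result is a kernel element with connected support. The component has minimum degree at least 3 and girth at least $m$, so it has $j\ge j_0$ vertices.

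There are at most $2n\,d^{2j}\le2n\,2^{28j}$ connected sets of $j$ vertices, because each is traced by a walk around a spanning tree. Each set supports at most $2^{28(r+1)j}$ vectors.

Fix one vector whose support has $j$ vertices. At least $j(d-r)/2$ edges carry a nonzero value at some endpoint. The equation at such an edge holds for at most one value of $\hat w_e$, and hence with probability at most $2^{-27}$. These events are independent. Since
$$28+28(r+1)-27(d-r)/2=100408-171072<-1,$$
the probability that $H_w$ is not injective is at most $2n\sum_{j\ge j_0}2^{-j}=4n\,2^{-j_0}$.

If $H_w$ is injective then so is $H_w^{\otimes t}$, and the output determines the input. Thus $\mathcal L_{f_t}(p)\le 4n\,2^{-j_0}N\ln2$. This tends to zero, because $j_0$ grows exponentially in $m$ while $\ln N=O(m)$. ∎

### Proof of Lemma 4(i)

By Lemma 2, the solutions of Eq. (2) over $\mathbb K$ form a space of dimension at least $n$. If $(V_u)$ is such a solution, then $(\mu_uV_u)$ is annihilated by the row of $H_w$ at every edge of the third kind. Each remaining edge lowers the dimension by at most one.

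The number of remaining edges is binomial, with mean at most $dn(2^{-28}+2^{-16})<n/3$. By Chebyshev's inequality it is at most $n/2$ with probability $1-o(1)$. In that case
$$\operatorname{rank}H_w\le k-n/2=(1-\rho)k .$$
Given the output, the data are uniform on a coset of the kernel of $H_w^{\otimes t}$. Hence
$$\mathcal L_{f_t}(\tilde p)=28\ln2\;\mathbb E\big[k^t-(\operatorname{rank}H_w)^t\big],$$
and the claim follows. ∎

### Proof of Lemma 4(ii)

It suffices to consider the labels on a set of at most $R$ edges. The positions of the zero labels have the same distribution under $p$ and $\tilde p$. Condition on them, and let $E$ be the remaining edges of the set. Their labels lie in the cyclic group $\mathbb K^*$, of order $\Theta=2^{28}-1$.

Characters of $(\mathbb K^*)^E$ are indexed by $\chi\in\mathbb Z_\Theta^E$. Orient all edges from left to right. Averaging over the $\mu_u$ shows that a character has mean zero under $\tilde p$ unless $\chi$ is a circulation modulo $\Theta$. In that case its mean is $(1-2^{-16})^{|\chi|}$, where $|\chi|$ is the size of the support. By Fourier inversion, the ratio of planted to uniform probabilities differs from 1 by at most
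$$\delta=\sum_{\text{circulations }\chi\ne0}(1-2^{-16})^{|\chi|}.$$
If $R<m$ then $E$ is a forest, and $\delta=0$.

In general, $\chi$ lifts to an integer circulation with the same support and with all values of absolute value less than $\Theta$ [17]. To see this, take any integer circulation $\chi'$ that lifts $\chi$, built from the fundamental cycles of a spanning forest. By integrality of flows there is an integer circulation $\chi''$ that rounds $\chi'/\Theta$ up or down on every edge. Then $\chi'-\Theta\chi''$ is the required lift.

This lift is a sum of directed simple cycles of total length at most $\Theta|\chi|$, and these cycles determine $\chi$. Define $\kappa\in(0,1)$ by $e^{-2\kappa\Theta}=1-2^{-16}$. Then
$$\delta\le\sum_{j\ge1}Z^j,\qquad Z=\sum_{\text{directed simple cycles in }E}e^{-2\kappa\cdot\text{length}}.$$

Because the girth is at least $m$, a path of length at most $\lfloor(m-1)/2\rfloor$ is determined by its endpoints. This length is at least $m/3$. So a directed cycle of length $\ell\ge m$ is determined by a list of at most $3\ell/m+1\le4\ell/m$ of its vertices. Since $E$ touches at most $2R$ vertices, there are at most $(2R)^{4\ell/m}$ such cycles.

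Take $\gamma=\kappa/(20\ln q)$, so that $n^\gamma\le e^{\kappa m/5}$. For $R\le n^\gamma$ and large $m$ we have $2R\le e^{\kappa m/4}$, and therefore $Z\le\sum_{\ell\ge m}e^{-\kappa\ell}$. This gives $\delta\le e^{-\kappa m/2}\le n^{-\gamma}$ for large $m$. ∎

## Appendix C: Proofs of the main results

### A common estimate

Fix $t$ and any $0<c\le\gamma/(4t)$, and put $\delta=n^{-\gamma}$. Since $N=\Theta(n^t)$, for large $m$ we have
$$N^c=O(n^{\gamma/4}),\qquad \delta N^{1+2c}=o(N),\qquad c\ln N<m. \tag{C1}$$

Consider a circuit of reach at most $N^c$ that computes $f=f_t$ with error rate $c$. Given the input, the probability that a particular output bit is wrong depends on at most $N^c+O(1)\le n^\gamma$ input bits. By Lemma 4(ii), the error rate under $\tilde p$ is at most $2c$.

Under either distribution, $\hat Y\oplus f(X)$ thus has entropy at most $N'h_2(2c)$, by subadditivity and concavity. So $S(\hat Y)$ and $S(f(X))$ differ by at most this amount. Eq. (1) and Lemma 3 now give
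$$\mathcal L^{\rm circ}(\tilde p)\ge\mathcal L_f(\tilde p)-N'h_2(2c),\qquad 
\mathcal L^{\rm loss}(p)\ge\mathcal L^{\rm circ}(p)-N'h_2(2c)-o(1).$$
Suppose that we also know
$$\mathcal L^{\rm circ}(\tilde p)\le(1+o(1))\,\mathcal L^{\rm circ}(p)+o(N). \tag{C2}$$
Combining these inequalities with Lemma 4(i) yields
$$\mathcal L^{\rm loss}(p)\ge\big[1-(1-\rho)^t\big]\,28k^t\ln2-2N'h_2(2c)-o(N). \tag{C3}$$
The error terms are uniform over the circuits considered.

### Proof of Theorem 1

In case (a), Lemma 1 gives (C2), since $\delta\,\Xi\le\delta N^{1+c}=o(N)$. In case (b), the reach is less than $m$ by (C1), so Lemma 1 applies with $\delta=0$. Thus (C3) holds in both cases.

Choose $t\ge2$ with $(1-\rho)^t\le\epsilon/3$. Then $28k^t=(1-o(1))N$. Since $N'=O(N)$, we can choose $c$ so small that $2N'h_2(2c)\le(\epsilon/3)N\ln2$. The theorem follows from (C3). ∎

### Proof of Theorem 2

Take $t=1$, and let $D$ be the depth, so that $b^D\le N^c$. Each gate descends from at most $b^D$ inputs, so the reach is at most $N^c$.

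Each input has at most $1+b+\dots+b^{D-1}\le N^c$ gates descending from it. Hence at most $N^{1+c}$ gates have nonzero reach. Each of them contributes at most $2b\ln2\le2N^c$ to the primed sum in Lemma 1. By (C1), the first inequality of that lemma gives (C2).

The first term of (C3) is now $28\rho k\ln2$, a fixed positive multiple of $N$. For small enough $c$, the right side of (C3) exceeds $cN$ for all large $N$. ∎

### Proof of Proposition 3

(i) Compute each output bit with a gate that recreates the input bits it reads. Such gates are injective and cost nothing. Then erase the $N$ input bits one at a time, at cost $\ln2$ each. Every gate has reach $O(1)$.

(ii) For fixed $w$, the map $V\mapsto H_w^{\otimes t}V$ is linear over $\mathbb F_2$. A solution of a consistent linear system over $\mathbb F_2$ can be found in polynomial size and depth $O(\log^2N)$ [18, 19]. Bounding the fan-out preserves these orders [20]. So there is such a circuit that maps each output $Y$ to a preimage $X^*(Y)$.

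We use Bennett's method [4], with NOT, CNOT and Toffoli gates and blank ancillas. Compute $Y=f_t(X)$ and then $X^*(Y)$. Add $X^*(Y)$ bitwise into $X$, and uncompute all work bits. None of these steps has any cost.

What remains is $Y$ and $X\oplus X^*(Y)$. By Lemma 3, the latter string is zero except with probability at most $4n\,2^{-j_0}$. Erasing its bits one at a time costs at most $Nh_2(4n\,2^{-j_0})$, which tends to zero. ∎
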